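# Subtraction-Free Inference for Planar Multiplicative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable elimination in multiplicative models adds, multiplies and divides, but never subtracts. This paper shows that these three operations suffice for exact inference in planar Ising models, although their tree-width is unbounded. With fields and evidence confined to one face, a fixed circuit of polynomial size computes the partition function for all positive parameters, frustrated ones included. The same holds for the perfect matching polynomial of every graph of bounded genus. This answers the question of Fomin, Grigoriev and Koshevoy whether Valiant's matching polynomial has polynomial subtraction-free complexity. The bounds count arithmetic operations, and the circuits are not themselves runs of variable elimination.

## 1 Introduction

Exact inference in a graphical model is usually carried out with sums and products of nonnegative numbers, at a cost exponential in the tree-width. Wexler & Meek (2008) [19] suggested keeping every intermediate function as a product of parameters, each obtained as a quotient, and measuring the cost by the representation instead of the graph. Their procedure uses division and no subtraction. This raises the question of how far beyond tree-width such computations can reach.

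The classical tractable models of large tree-width are the planar ones. The methods of Kasteleyn (1967) [9] and Fisher (1966) [5] express their partition functions as Pfaffians, and rely on cancellation between positive and negative terms. Valiant (1980) [18] proved that sums and products alone need exponentially many steps for the matching polynomial of the triangular grid.

Fomin, Grigoriev & Koshevoy (2016) [6] showed that division can replace subtraction for spanning trees and Schur functions. They asked whether it can do so for Valiant's polynomial [6, Example 1.3]. Other studies gave subtraction-free algorithms for dimers on square grids (Propp 2003 [13]) and for regular matroids (Hertrich, Kober & Loho 2026 [7]). These algorithms use local transformations that preserve positivity. For frustrated Ising models, the analogous transformations leave the real numbers (Loh & Carlson 2006 [11]).

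Polynomial circuits over $(\max,+,-)$ for maximum weight matching were recently obtained by simulating lattice algorithms [20]. Such circuits are necessary for a positive answer, but they give only the dominant monomial and not the sum.

In this paper we answer the question positively, for all graphs of bounded genus. We do not look for a local transformation. Instead we treat a subtraction-free circuit for $f$ as a proof that $f$ is positive, and show that such proofs can carry out Boolean reasoning. We then rescale the weights by a procedure that has no branches, rewrite the Pfaffian in terms of bounded quantities, and prove that the result is positive.

The first step builds on ideas of Hrubeš (2020) [8] and on the bit arithmetic of Alekseev et al. (2020) [1]. The second uses the matching potentials of Cygan, Gabow & Sankowski (2015) [4] and a proximity argument in the manner of Tardos (1986) [15]. The third uses Strassen's (1973) [14] truncated power series.

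## 2 Models and derivations

**Definition 1 (Planar multiplicative model)** *A planar model has a binary variable $X_v$ for every vertex of a plane graph, and one distinguished face. Its structure consists of the clauses $(X_u\ne X_v)$ for the edges and the clauses $(X_v=1)$ for the vertices on that face. Every clause $s$ has a parameter $\gamma_s>0$, and the partition function is $\sum_x\prod_{s\text{ true at }x}\gamma_s$.*

**Definition 2 (Subtraction-free circuit)** *A subtraction-free circuit computes a rational function from the input variables and positive rational constants by the operations $+,\times,/$. Its size is the number of operations.*

For a graph $G$, let $Z_G(x)=\sum_M\prod_{e\in M}x_e$, summed over the perfect matchings of $G$.

**Theorem 1** *If $G$ has $n$ vertices, has a perfect matching, and embeds in the orientable surface of genus $g$, then $Z_G$ has a subtraction-free circuit of size $(2^gn)^{O(1)}$.*

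**Theorem 2** *For a planar model with $n$ variables, the partition function has a subtraction-free circuit of size $n^{O(1)}$ whose inputs are the parameters. So does the probability of any assignment to variables on the distinguished face.*

From here on, "polynomial" means polynomial in $n$ and $2^g$. The letter $K$ denotes numbers with polynomially many bits, and its value may change from line to line.

### 2.1 Derived inequalities

We build a single circuit gate by gate. A function is *computed* if it is zero or the value of a gate already built.

**Definition 3 (Derived inequality)** *We write $a\preceq b$ if $b-a$ is computed, and $|a|\preceq b$ if $-b\preceq a\preceq b$. The functions $a$ and $b$ need not be computed themselves.*

Our goal is thus $Z_G\succeq0$. Adding two inequalities, or multiplying or dividing one by a nonzero computed function, costs a constant number of gates. As in [8], $|a|\preceq A$ and $|b|\preceq B$ give $|ab|\preceq AB$, because
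$$2(AB\pm ab)=(A+a)(B\pm b)+(A-a)(B\mp b).$$

**Example 1** *For computed $r$ and $\varepsilon=2^{-k}$, we derive $(r-1)^2+\varepsilon r\succeq0$ with $O(k+1)$ gates. The identity*
$$\big((r-1)^2+\varepsilon r\big)\big(r^2+(2-\varepsilon)r+1\big)=(r^2-1)^2+\varepsilon(4-\varepsilon)r^2$$
*reduces the claim for $(r,\varepsilon)$ to the claim for $(r^2,2\varepsilon)$, and the case $\varepsilon=2$ is trivial. Quadratics of this kind are considered in [6].*

For a power of two $Q$, let $\omega(A,B)=A^Q/(A^Q+B^Q)$.

**Lemma 1** *For nonzero computed $A,B$ and $\omega=\omega(A,B)$, with $O(\log^2Q)$ gates we derive*
$$Q(1-\omega)(A-B)\preceq A.\tag{1}$$

*Proof.* Apply Example 1 to $r(1-\varepsilon/2)$ with $\varepsilon=1/(4Q)$. This gives $2(r-1)\preceq r^2-1+1/Q$. Using it for $r,r^2,r^4,\dots$ yields $Q(r-1)\preceq r^Q$.

For $r=A/B$ this says $Q(1-\omega)(A-B)\preceq\omega B$. For $r=B/A$ it implies $r\preceq1+r^Q$, which is $\omega B\preceq A$. ∎

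**Definition 4 (Tame polynomial)** *A polynomial is tame if it is given by a circuit over $+,-,\times$, on variables and the constant 1, of polynomial size and polynomial formal degree. Leaves have degree one, a sum or difference has the larger degree of its arguments, and a product has the sum of their degrees.*

**Lemma 2** *Let $f$ be tame. If $|a_i|,|a_i'|\preceq8$ and $|a_i-a_i'|\preceq\varepsilon$ for all $i$, then $|f(a)-f(a')|\preceq K\varepsilon$, where $K$ depends only on $f$. The same holds for rational numbers and $\le$.*

*Proof.* By induction, a gate of depth $t$ and formal degree $d$ is bounded by $2^{(t+3)d}$, and its two values differ by at most $d\,2^{(t+3)d}\varepsilon$. ∎

### 2.2 Boolean reasoning

A *soft bit* is a function $c$ with $0\preceq c\preceq1$. Its *impurity* is $\pi(c)=c(1-c)$.

We run Boolean circuits on soft bits by replacing every gate, of at most three inputs, with its multilinear extension. Let $p_x$ be the product of inputs and complemented inputs that indicates the pattern $x$. The output is the sum of $p_x$ over accepted patterns, and its complement is the sum over rejected ones. For $x\ne x'$, the product $p_xp_{x'}$ is $\preceq$ the impurity of some input. Hence a bound on the impurities grows by a factor of at most 16 per gate.

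A *numeral* is a sum $\sum_j2^jc_j$ with soft bits $c_j$. The full-adder identity $a+b+c=\text{sum}+2\cdot\text{carry}$ holds for the multilinear extensions, so school addition and multiplication are exact on numerals. Writing signed numbers as differences of numerals, we can evaluate a tame polynomial exactly with polynomially many digits.

To compare numerals $X,Y$ of $w$ digits, the adder forms $X+(2^w-1-Y)+1=2^wc+R$, where $0\preceq R\preceq2^w-1$. Substituting this identity gives
$$c\,(X-Y)\succeq-2^w\pi(c),\qquad(1-c)(Y-X-1)\succeq-2^w\pi(c).\tag{2}$$

A *signal* is a function $y$ with $|y|\preceq2$. A continuous function cannot round signals exactly. We therefore round in several ways and weight the outcomes.

**Lemma 3** *Given signals $y_1,\dots,y_\ell$, an integer $k$ and $\delta>0$, a number of gates polynomial in $\ell,k,\log(1/\delta)$ computes weights $\lambda_0,\dots,\lambda_\ell$ with sum 1, and numerals $X_i^t$ of $k+3$ digits, such that*
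$$|y_i-\tilde y_i^t|\preceq2^{1-k},\qquad\sum_t\lambda_tE_t\preceq\delta.$$
*Here $\tilde y_i^t=2^{-k}X_i^t-2$, and $E_t$ is the total impurity of the digits of $X_1^t,\dots,X_\ell^t$.*

*Proof.* Let $T=\ell+1$ and $L=2^{k+4}$, and fix $i$ and $t$. Put $R_{k+3}=2^k(y_i+2)+t/T$. For $j=k+2,\dots,0$ put
$$u_j=R_{j+1}-2^j,\qquad c_j=\omega(L+u_j,L-u_j),\qquad R_j=R_{j+1}-2^jc_j.$$
The $c_j$ are the digits of $X_i^t$. With $\eta=L/Q$, Eq. 1 gives $c_ju_j\succeq-\eta$ and $(1-c_j)u_j\preceq\eta$. Hence $|\pi(c_j)u_j|\preceq\eta$. The identities
$$R_j=c_ju_j+(1-c_j)R_{j+1},\qquad2^j-R_j=c_j(2^{j+1}-R_{j+1})-(1-c_j)u_j$$
show inductively that $0\preceq R_j\preceq2^j$, up to an error of $(k+3-j)\eta\le1$. So $L\pm u_j$ are indeed computed. The first claim follows from $y_i-\tilde y_i^t=2^{-k}(R_0-t/T)$.

Now compare $t$ with some $t'<t$, marking the quantities of $t'$ by primes and writing $\pi_j=\pi(c_j)$. We have $u_j-u'_{j'}=X-Y+(t-t')/T$, where the numerals $X,Y$ involve only constants and digits produced earlier. Adding the two parts of Eq. 2 gives
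$$(2c-1)(u_j-u'_{j'})\succeq\frac1T-K\Big(\sum_{l>j}\pi_l+\sum_{l>j'}\pi'_l\Big).$$
Multiplying by $\pi_j\pi'_{j'}$, we obtain
$$\pi_j\pi'_{j'}\preceq2T\eta+TK\Big(\sum_{l>j}\pi_l\pi'_{j'}+\sum_{l>j'}\pi_j\pi'_l\Big).$$
Downward induction on $j+j'$ yields $\pi_j\pi'_{j'}\preceq K\eta$, with $K$ independent of $Q$.

Let $\delta'=\delta/(2T)$, and let the soft bit $a_{it}$ be the total impurity of $X_i^t$ divided by $E_t+\delta'$. Choose $Q$ so that $a_{is}a_{it}\preceq1/(2T^3)$ whenever $s\ne t$. The products $A_t=\prod_{s<t}(1-a_{is})$ satisfy $1-A_t=\sum_{s<t}a_{is}A_s$. Therefore
$$\sum_ta_{it}=\sum_ta_{it}A_t+\sum_ta_{it}(1-A_t)\preceq1+\frac1{2T}.$$
It follows that the functions $\delta'/(E_t+\delta')=1-\sum_ia_{it}$ have sum $\succeq1/2$. Normalizing them gives weights with $\lambda_tE_t\preceq2\delta'$. ∎

**Definition 5 (Feasible derivation)** *A derivation about bit strings is feasible if it is an extended resolution derivation of polynomial size. It may introduce Boolean gates with their defining clauses, and it may resolve clauses.*

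We use Cook's translation [3, 10] in the customary way. An argument about polynomial-time functions that uses induction only on polynomial-time predicates yields feasible derivations. This covers binary arithmetic, counting, sorting and graph search. Every argument called feasible below is a polynomial-time procedure with invariants that can be checked in polynomial time.

A *premise* about the signals $y$ is a tame polynomial $f(y,\zeta)$ of one of two kinds:

- The variables $\zeta$ are absent, and $f(y)\succeq0$ has been derived.
- The identity $f(y,\zeta)=0$ holds for all real $\zeta$. Such an identity needs no derivation, and $-f$ is then a premise as well.

**Lemma 4** *Fix polynomially many premises, tame polynomials $F_1,F_2$, and $\varepsilon=1/K\le1/4$. For a suitable polynomial precision $k$, the following holds.*

*Suppose a Boolean circuit of polynomial size maps the digits of a rounded vector $\tilde y$ to bits $\zeta$. Suppose the statements $F_j(\tilde y,\zeta)\ge1/2$ have a feasible derivation from statements $f(\tilde y,\zeta')\ge-\varepsilon$, where $f$ is a premise and $\zeta'$ is computed from $\tilde y$ in the format of Lemma 3, at any polynomial precision.*

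*Then polynomially many gates compute weights $\lambda_t$ with sum 1, and soft bits $\zeta^t$, such that $\sum_t\lambda_tF_j(y,\zeta^t)\succeq1/4$ for $j=1,2$.*

*Proof.* By Lemma 2, choose $k$ so that rounding changes every premise and each $F_j$ by at most $\varepsilon/2$. Apply Lemma 3, fix $t$, and run all the Boolean gates on the soft digits. Every impurity is $\preceq KE_t$.

Let the *violation* of a clause be the product of $1-l$ over its literals $l$. We show that every clause of the derivation has violation $\preceq KE_t$.

- For a defining clause of a gate, the violation is a sum of products $p_xp_{x'}$ with $x\ne x'$.
- For a premise we have $f(\tilde y^t,\zeta')+\varepsilon\succeq0$. The numerals being compared therefore satisfy $X-Y\succeq0$, and the second part of Eq. 2 gives $1-c\preceq K\pi(c)$.
- The violation of a resolvent is $\preceq$ the sum of the violations of its parents. To see this, multiply it by $z+(1-z)$, where $z$ is the resolved variable.

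So the comparison bit $c$ of a conclusion satisfies $1-c\preceq KE_t$. The first part of Eq. 2 gives $F_j(\tilde y^t,\zeta^t)\succeq1/2-KE_t$, and hence $F_j(y,\zeta^t)\succeq3/8-KE_t$. Since $K$ does not depend on $\delta$, we can take $\delta=1/(8K)$ and average. ∎

### 2.3 Reasoning about logarithms

The inputs $x_e$ are unbounded, so they are not signals. We reason about them through their logarithms.

**Definition 6 (Term and lift)** *A term is built by a circuit over $+,-,\max$ from variables $w_e$ and the constant 1. Its lift is the computed function defined by*
$$\langle w_e\rangle=x_e,\qquad\langle1\rangle=2,\qquad\langle a\pm b\rangle=\langle a\rangle\langle b\rangle^{\pm1},\qquad\langle\max(a,b)\rangle=\omega\langle a\rangle+(1-\omega)\langle b\rangle,$$
*where $\omega=\omega(\langle a\rangle,\langle b\rangle)$. Terms that are equal as integer combinations of variables, the constant and max gates are identified.*

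Let $\mathcal T$ be a polynomial list of terms that is closed under negation, with one Boolean variable "$a\ge0$" for each $a\in\mathcal T$. The *sign rules* are:

- $a\ge0$ or $-a\ge0$;
- $a\ge0$ and $b\ge0$ imply $a+b\ge0$;
- $1>0$;
- $\max(a,b)$ is at least $a$, is at least $b$, and is at most one of them.

A *sign proof* is a feasible derivation from these rules. By enlarging $\mathcal T$, it can use any linear inference with fixed terms and coefficients of polynomial length. It can also split into polynomially many cases, for example according to which edge attains a maximum. It cannot sum over a data-dependent set unless that sum is itself a term.

**Lemma 5** *Use the signals $\xi_a=(\langle a\rangle-1)/(\langle a\rangle+1)$ for $a\in\mathcal T$, and one further signal for each max gate. Let $\varepsilon=1/Q$ with $Q\ge10^4\cdot4^{|\mathcal T|}$. From premises one feasibly obtains a number $\eta$ with $100\varepsilon\le\eta\le100\cdot4^{|\mathcal T|}\varepsilon$, such that the sign rules hold when "$a\ge0$" is read as $\tilde\xi_a\ge-\eta$.*

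*In particular, if $a\le0$ has a sign proof on $\mathcal T$, then $\langle a\rangle\preceq2$.*

*Proof.* The premises are $|\xi_a|\preceq1$, $\xi_{-a}=-\xi_a$, $3\xi_1=1$ and $\xi_{a+b}(1+\xi_a\xi_b)=\xi_a+\xi_b$, together with the following premises for each gate $m=\max(a,b)$. By Eq. 1, $\xi_{m-a}\succeq-1/Q$ and $\xi_{m-b}\succeq-1/Q$. Moreover,
$$\omega'\xi_{m-a}+(1-\omega')\xi_{m-b}=0$$
for the soft bit $\omega'=\omega(\langle m\rangle+\langle a\rangle)/(2\langle m\rangle)$, which is the further signal.

Among the values $\eta=100\cdot4^i\varepsilon$ with $0\le i\le|\mathcal T|$, choose one such that no $\tilde\xi_a$ lies in $[-4\eta,-\eta)$. If $\tilde\xi_a,\tilde\xi_b\ge-\eta$, then $\tilde\xi_{a+b}\ge-3\eta$, and so $\tilde\xi_{a+b}\ge-\eta$. For the last rule, one of $\tilde\omega'$ and $1-\tilde\omega'$ is at least $1/2$, and the corresponding $\tilde\xi$ is at most $10\varepsilon$. The other rules are immediate.

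Finally, Lemma 4 with $F_1=F_2=1-4\xi_a$ gives $\xi_a\preceq1/3$, which is $\langle a\rangle\preceq2$. ∎

If $\langle a\rangle$ and $\langle b\rangle$ are signals too, we add the premise $(\langle a\rangle+\langle b\rangle)\xi_{a-b}=\langle a\rangle-\langle b\rangle$. Then "$a\ge b$" implies that their rounded values are in the same order, up to an error of $5\eta$.

## 3 Inference for planar models

Let $G$ have vertices $1,\dots,n$. Form $G^+$ by joining a new vertex $0$ to all of them, by edges of weight $w_e=0$. Let $m$ be the number of edges of $G^+$, and let $N=100nm$.

A *family* assigns to each vertex $v$ of $G^+$ a matching $M_v$ that misses exactly $v$. A fixed perfect matching of $G$ gives an initial family.

For *heights* $h=(h_e)$ on the edges of $G^+$, a *level* is a nonempty proper set $L$ of edges whose *gap* $\min_{e\in L,f\notin L}(h_e-h_f)$ is positive. For matchings of equal size,
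$$h(M)-h(M')=\sum_L\operatorname{gap}(L)\,\big(|M\cap L|-|M'\cap L|\big).\tag{3}$$

A level $L$ is *tight* for a family if every $M_v\cap L$ leaves exactly one vertex uncovered in each component of $L$, isolated vertices included. The components are then odd, so no matching has more edges in $L$ than $M_v$ has.

Write $\operatorname{cl}(a;b,c)=\min(\max(a,b),c)$. A sorting network gives terms $\bar h_1\ge\dots\ge\bar h_m$ for the sorted heights. Another gives $\Delta_j(h)$, the $j$-th largest of the differences $\bar h_l-\bar h_{l+1}$. For a term $S\ge0$, the *compressed* heights are
$$h_e^{[S]}=\sum_{l<m}\operatorname{cl}\big(h_e-\bar h_{l+1};\,0,\,\min(\bar h_l-\bar h_{l+1},S)\big).$$
They lie between $0$ and $mS$. By construction:

> (C) A difference of two heights is either unchanged by compression, or keeps its sign and has absolute value at least $S$ both before and after.

When $S>0$, bits can be represented by terms equal to $0$ or $S$. The operations $\min$, $\max$ and $b\mapsto S-b$ then act as Boolean gates. If $|a|\le2mS$, the term $\operatorname{cl}(a;-2mb,2mb)$ equals $a$ or $0$ according to the bit $b$. Thus the weight of a matching given by such bits is a term.

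Algorithm 1 describes the circuit. Its first three lines, and all of Algorithm 2, build terms, which the circuit replaces by their lifts.

---

**Algorithm 1**: Subtraction-free computation of $Z_G$

**Input**: Positive weights $x_e$. **Output**: $Z_G(x)$.

1. $h\leftarrow w$; $p\leftarrow0$.
2. **For** $j=0$ **to** $m-2$, **do twice**: let $S\leftarrow\min(\Delta_j(h),N^3\Delta_{j+1}(h))$, omitting $\Delta_0$; get $z$ from Algorithm 2; set $h_{uv}\leftarrow h_{uv}+z_u+z_v$ and $p\leftarrow p+z$.
3. Build the terms $\theta_i$ and the set of terms $\Sigma$ of Section 3.1.2.
4. For the polynomials $U,W$ of Lemma 8, compute $\bar U=\sum_t\lambda_tU(y,\zeta^t)$ and $\bar W=\sum_t\lambda_tW(y,\zeta^t)$ by Lemma 4.
5. **Return** $\big\langle\sum_i\theta_i-\sum_vp_v\big\rangle\,\bar U/\bar W$.

---

**Algorithm 2**: One balancing step

**Input**: Heights $h$ and a term $S\ge0$. **Output**: Potentials $z$, with $z_0=0$.

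1. $c\leftarrow h^{[S]}$; $T\leftarrow2m+1$.
2. **For** each run $t=0,\dots,T-1$ **do** Lines 3–5.
3. Read $r_e=\lfloor N^9c_e/S+t/T\rfloor$ in unary, as the bits $\operatorname{cl}(TN^9c_e+(t-iT)S;\,0,S)$ for $1\le i\le mN^9$.
4. Run the Boolean circuit of Lemma 6 on $r$, to get a family $(M_v)$.
5. $z_v^t\leftarrow c(M_v)-c(M_0)$.
6. **Return** $z_v=\operatorname{median}_t\,z_v^t$.

---

### 3.1 Correctness of the procedure

#### 3.1.1 Balancing the weights

The potentials in the next lemma are those of [4]. Since we need a feasible proof, we give one by local improvement of a list of matchings, an idea from [12].

**Lemma 6** *Given integer weights $r$ in unary, a Boolean circuit of polynomial size finds a family for which all levels of the heights $h_{uv}=r_{uv}+r(M_u)+r(M_v)$ are tight. This has a feasible proof. By Eq. 3, every $M_v$ then has maximum weight among the matchings that miss exactly $v$.*

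*Proof.* Start with the initial family. All $h(M_v)$ equal $H=\sum_ur(M_u)$. Call a matching with a single missed vertex, its *hole*, *full* if its height is $H$.

We carry out the polynomially many constructions below. If one of them produces a matching with a hole $v$ and height above $H$, we replace $M_v$ by it and restart. This increases $H$, so it happens polynomially often. Consider the last pass.

Let $M,M'$ be full, with different holes $u,v$. Their symmetric difference contains a path $u=x_0,\dots,x_{2k}=v$. Switching either matching along the whole path cannot raise its height, so both results are full. For any suffix that starts at an even position, the $M'$-edges have total height at least that of the $M$-edges, since otherwise switching $M'$ along the suffix would raise its height.

Suppose that $uv$ is an edge. Switch $M$ along the suffix from $x_{2i+2}$, remove $x_{2i+1}x_{2i+2}$, and add $uv$. The result is a matching with hole $x_{2i+1}$, and its height is at most $H$. Hence the removed edge has height at least $h_{uv}$. By symmetry, every edge of the path has height at least $h_{uv}$.

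Now fix a level $L$ and a component $D$ of $L$. Moving the hole one edge at a time shows:

> (∗) If a full matching has its hole in $D$, the hole can be moved to any vertex of $D$ by changing only edges of $L$ in $D$, and the matching stays full.

In particular, such a matching covers all other vertices of $D$ by edges of $L$.

Finally, let $M$ be full with a hole $u\notin D$, and take $a\in D$. No edge of $M_a$ leaves $D$. So the path from $u$ to $a$ in $M\triangle M_a$ first meets $D$ at some vertex $b$, through an edge of $M$.

By (∗), move the hole of $M_a$ to $b$. The part of the path up to $b$ now joins the holes of two full matchings. Switching $M$ along it gives a full matching with hole $b$, which agrees with $M$ at all other vertices of $D$. By (∗) those vertices are covered by edges of $L$. So $b$ is the only vertex of $D$ left uncovered by $M\cap L$. ∎

**Lemma 7** *There is a sign proof that, after Line 2 of Algorithm 1, all levels of $h$ are tight for a family computed from the sign bits.*

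*Proof.* **One step.** Assume that all levels of $h$ with gap above $S/N^3$ are tight for some family. If $S=0$, then $z=0$ and all levels are already tight. So let $S>0$.

Call a run *clean* if none of the values clamped in Line 3 of Algorithm 2 lies in $[0,S)$. Each edge spoils at most one run, since the integers $t-iT$ are distinct. Hence most runs are clean, and every $z_v$ lies between the values of two clean runs. We claim:

- (a) $|z_v|\le S/(4N^2)$. So differences of heights, and every $\Delta_j$, change by at most $S/N^2$.
- (b) Every level of the new heights with gap above $S/N^8$ is tight for the family of every clean run.

Write $\upsilon=S/N^9$, which is only an abbreviation inside inequalities. In a clean run, $|c_e-r_e\upsilon|\le\upsilon$. A level of $r$ with gap above $N^6+2$ is therefore a level of $h$ with gap above $S/N^3$, and is tight for the assumed family. By Eq. 3 and the optimality of the $M_v$,
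$$|r(M_v)-r(M_0)|\le nmN^6.$$
Also, $z_v^t$ is within $n\upsilon$ of $(r(M_v)-r(M_0))\upsilon$. This proves (a).

The weights $r$ of two clean runs differ by at most 1 on each edge, so their optima differ by at most $n/2$. Thus $z_v$ is within $2n\upsilon$ of $(r(M_v)-r(M_0))\upsilon$ for every clean run. Consequently, differences of the values $c_{uv}+z_u+z_v$ agree within $N\upsilon=S/N^8$ with $\upsilon$ times the differences of the heights in Lemma 6. Together with (C) and (a), this proves (b).

**Two steps.** Let $I_j$ state that all levels with gap above $\Delta_j/N^3$ are tight for some family, with $I_0$ vacuous. We show that iteration $j$ turns $I_j$ into $I_{j+1}$. This suffices, since $I_{m-1}$ is the lemma.

The statement $I_j$ implies the assumption of the step, because a gap above $\Delta_{j+1}$ is at least $\Delta_j$. Let the two steps have scales $S,S'$ and outputs $z,z'$, and let them produce heights $h',h''$. The case $S=0$ is immediate, so assume $S>0$.

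By (a), $\Delta_j(h')\ge S/2$, and then by (b), $I_j$ holds for $h'$. We may therefore also assume $S'>0$. By (a) again, $S'\le(N+1)S$. So the two steps together change differences by at most $S/10$.

Put $\Delta=\Delta_{j+1}(h'')$, and let $c''_{uv}=c_{uv}+z_u+z'_u+z_v+z'_v$, with $c$ from the first step. Consider a level of $c''$ with gap above $\Delta$. By (C), it is a level of $h''$ whose gap is at least $0.9S$ or exceeds $\Delta$. The second case requires $j\ge1$, and the gap is then at least $\Delta_j(h'')\ge0.9S$. In both cases it is a level of $h'$ with gap at least $0.8S$. By (b), it is tight for every clean run $t$ of the first step.

For the family of such a run, Eq. 3 gives
$$|z_v^t-z_v-z'_v|=|c''(M_v)-c''(M_0)|\le nm\Delta.$$
Taking the median yields $|z'_v|\le nm\Delta$. Hence $\Delta_{j+1}(h')\le N\Delta$ and $S'\le N^4\Delta$. Claim (b) for the second step now gives $I_{j+1}$.

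**The terms used.** Each sum of real weights over a matching above uses the bits of a clean run and summands bounded by $2mS$, so it is a term. The relations between such sums follow one summand at a time, by comparing partial sums with polynomially bounded multiples of $S$ or of a gap. This includes Eq. 3 for $c''$, which is applied one level at a time. Every other inference involves a bounded number of chosen edges, vertices and runs. So polynomially many terms suffice. ∎

#### 3.1.2 Removing the scales

We first recall the Pfaffian formula, in a form suited to feasible reasoning (compare [9, 16]). Place $1,\dots,n$ on a circle and draw the edges as chords. Let $\operatorname{cr}(M)$ count the crossing pairs in a perfect matching $M$. Then $\operatorname{Pf}A=\sum_M(-1)^{\operatorname{cr}(M)}\prod_{e\in M}A_e$.

Projecting the surface to the plane, as a disc with $g$ pairs of interlaced bands, gives a second drawing. In it, disjoint edges $e,f$ cross $\Omega(\alpha_e,\alpha_f)$ times modulo 2. Here $\alpha_e\in\mathbb F_2^{2g}$ records the bands used by $e$, and $\Omega$ is the standard symplectic form.

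By the lemma of van Kampen and Tutte [17], there are bits $\psi(e,v)$ such that the crossing parities of disjoint edges $e,f$ in the two drawings differ by $\sum_{v\in f}\psi(e,v)+\sum_{v\in e}\psi(f,v)$.

Let $q$ be a quadratic form with polar form $\Omega$, and put $s_e=q(\alpha_e)+\sum_{v\notin e}\psi(e,v)$. Summing over the pairs of edges in a perfect matching gives
$$\operatorname{cr}(M)+\sum_{e\in M}s_e\equiv q\Big(\sum_{e\in M}\alpha_e\Big)\pmod2.$$
Expand $(-1)^{q(\alpha)}=\sum_jc_j(-1)^{j\cdot\alpha}$, where $j\in\mathbb F_2^{2g}$ and $c_j=\pm2^{-g}$. It follows that
$$\sum_jc_j(-1)^{\operatorname{cr}(M)+\sum_{e\in M}(s_e+j\cdot\alpha_e)}=1.\tag{4}$$
The data $\alpha,\psi,c$ are fixed and can be checked entry by entry, so Eq. 4 has a feasible proof. It implies $Z_G=\sum_jc_j\operatorname{Pf}A^{(j)}$, where $A^{(j)}$ is skew-symmetric and has the entry $(-1)^{s_e+j\cdot\alpha_e}x_e$ above the diagonal for each edge $e$.

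Let $h$ now denote the final heights. Define the following terms, all of which use only $\max$ and $\min$ on the heights:

- $\kappa_{uv}$ is the largest value, over the paths from $u$ to $v$ in $G^+$, of the least height on the path. It is given by the Floyd–Warshall recursion.
- $d_u=\max_{v<u}\kappa_{uv}$, for $u\ge1$.
- $\theta_i$ is the $2i$-th largest of $d_1,\dots,d_n$, for $i\le n/2$.

Each of these equals some height. For distinct $u,v,a\ge1$ they satisfy
$$h_{uv}\le\kappa_{uv}\le\max(d_u,d_v),\qquad\kappa_{uv}\ge\min(\kappa_{ua},\kappa_{av}),\qquad\theta_{i+1}\le\theta_i,\tag{5}$$
where the bound on $h_{uv}$ applies when $uv$ is an edge. Put
$$\varphi_i(u,v)=\min(0,\kappa_{uv}-\theta_i),\qquad\varphi_i(u,u)=0,$$
$$\nu_i(u)=\max(0,d_u-\theta_i),\qquad\mu_i(u)=\min(0,d_u-\theta_i),$$
$$\beta_i^\pm(u,v)=\varphi_i(u,v)\pm\big(\theta_i+\nu_i(u)+\nu_i(v)\big).$$

Let $\Sigma$ consist of the following terms:

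1. $\varphi_i(u,a)+\varphi_i(a,v)-\varphi_i(u,v)$, for all $u,a,v$.
2. $h_{uv}-\beta_1^+(u,v)$ for the edges of $G$, and $\beta_i^+(u,v)-\beta_{i+1}^+(u,v)$ for $u\ne v$.
3. $\mu_j(u)$, and $\theta_j+\mu_j(u)+\beta_i^-(u,v)$ for $u\ne v$.

Eq. 5 shows that all these terms are $\le0$:

- For the first kind, this is the second inequality of Eq. 5.
- For the second kind, $\beta^+=\min(\kappa_{uv},\theta)+\max(0,d_u-\theta)+\max(0,d_v-\theta)$ is nonincreasing in $\theta$, because $\kappa_{uv}\le\max(d_u,d_v)$. It equals $\kappa_{uv}$ for large $\theta$.
- For the third kind, $\theta_j+\mu_j(u)\le d_u$ and $\beta_i^-(u,v)\le-d_u$.

By Lemma 5, the lifts of these terms are signals. Let $y$ list them, together with the constants $1/l$ for $l\le n$.

With free variables $\zeta$, define $n\times n$ matrices by
$$C_i(u,v)=(\zeta_{iuv}-\zeta_{ivu})\langle\beta_i^-(u,v)\rangle,\qquad P(r,u)=\zeta_{ru}\langle\mu_{\lceil r/2\rceil}(u)\rangle.$$
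Put $C=\sum_iC_i$, $X=PCP^{\mathsf T}$ and $\Theta=\prod_i\langle\theta_i\rangle$.

**Lemma 8** *There are tame polynomials $U,W$, depending only on $G$ and its embedding, such that for all $\zeta$*
$$U(y,\zeta)=Z_G(\langle h\rangle)\operatorname{Pf}X,\qquad W(y,\zeta)=\Theta\operatorname{Pf}X.$$
*The identities hold whichever terms are used as the heights.*

*Proof.* For skew-symmetric $B,C$, consider the power series
$$\Phi(B,C)=\det(I-\tau CB)^{1/2}=\exp\Big(-\sum_{l\ge1}\frac{\tau^l}{2l}\operatorname{tr}(CB)^l\Big).$$
For invertible $C$ it equals $(-1)^{n/2}\operatorname{Pf}C\operatorname{Pf}(C^{-1}-\tau B)$. By continuity, its coefficient of $\tau^{n/2}$ is always $\operatorname{Pf}B\operatorname{Pf}C$. Trace formulas also show that Pfaffians and determinants are tame in their entries and the constants $1/l$.

Let $B$ be block diagonal, with skew $2\times2$ blocks of value $\langle\theta_j\rangle$. Then $\operatorname{Pf}B=\Theta$. The entries of $BX$ are tame in $\zeta$ and the signals of the third kind. So $\Phi(B,X)$ gives $W$.

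Since $\operatorname{Pf}X=\det P\operatorname{Pf}C$, it remains to treat $\operatorname{Pf}A\operatorname{Pf}C$, where $A$ is one of the $A^{(j)}$ with weights $\langle h_e\rangle$. Put
$$B_1=A,\qquad B_{i+1}=B_i(I-\tau C_iB_i)^{-1}=\sum_l\tau^lB_i(C_iB_i)^l.$$
These matrices are skew-symmetric. For every $C'$,
$$I-\tau(C_i+C')B_i=(I-\tau C'B_{i+1})(I-\tau C_iB_i).$$
Hence $\Phi(A,C)=\prod_i\Phi(B_i,C_i)$.

Call a matrix *$i$-normal* if each entry $(u,v)$ is given as $\langle\varphi_i(u,v)\rangle$ times a series in $\tau$ whose coefficients are polynomials in $y,\zeta$. A product of $i$-normal matrices is $i$-normal, by the signals of the first kind. The trace of an $i$-normal matrix is itself such a series.

Let $D=\operatorname{diag}\langle\nu_i(u)\rangle$. Then $\hat C=\langle\theta_i\rangle DC_iD$ is $i$-normal. We claim that $\hat B=\langle\theta_i\rangle^{-1}D^{-1}B_iD^{-1}$ is $i$-normal too. For $i=1$ this follows from the signals $\langle h_{uv}-\beta_1^+\rangle$.

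Given the claim for $i$, the matrix $\sum_l\tau^l\hat B(\hat C\hat B)^l$ is $i$-normal. So the entry $(u,v)$ of $B_{i+1}$ is $\langle\beta_i^+(u,v)\rangle$ times a series of the required form. Multiplying that series by the signal $\langle\beta_i^+-\beta_{i+1}^+\rangle$ proves the claim for $i+1$ off the diagonal. The diagonal is zero by skew-symmetry.

Finally, $\operatorname{tr}(C_iB_i)^l=\operatorname{tr}(\hat C\hat B)^l$. Working modulo $\tau^{n/2+1}$ takes polynomially many operations. By induction, the coefficient of $\tau^l$ at stage $i$ has formal degree $O(i(l+1))$. Thus $U$ is tame. ∎

#### 3.1.3 Positivity

We verify the hypothesis of Lemma 4 for $F_1=U$ and $F_2=W$. Everything in this section up to the last paragraph is feasible reasoning about rounded signals, with the sign bits of Lemma 5.

**Choosing $\zeta$.** Take the family of Lemma 7. For any height $a$, the inequality $d_u\ge a$ says that $u$ is not the least vertex of its component in $\{e:h_e\ge a\}$. By tightness, the number of such $u$ is twice the number of edges of $M_0$ with height at least $a$. So $\theta_1,\dots,\theta_{n/2}$ are exactly the heights of the edges of $M_0$, which is a perfect matching of $G$.

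Every component of $\{h_e\ge a\}$ is odd, and it splits into an odd number of odd components of $\{h_e>a\}$. The least vertices of these parts, except the least of all, are precisely its vertices with $d_u=a$. They are even in number, and any two of them have $\kappa=a$. Pairing them partitions $\{1,\dots,n\}$ into pairs $(u_i,v_i)$ with
$$d_{u_i}=d_{v_i}=\kappa_{u_iv_i}=\theta_i.$$
Set $\zeta_{iu_iv_i}=\zeta_{2i-1,u_i}=\zeta_{2i,v_i}=1$, and set all other variables to 0. For these pairs, $\mu_i(u_i)=\mu_i(v_i)=0$ and $\beta_i^-(u_i,v_i)=-\theta_i$.

**Passing to bounded weights.** For an integer $\rho$, let $h^\circ=h^{[\rho]}$. Mark by $\circ$ everything built from $h^\circ$ in place of $h$. Compression preserves order, so each of $\kappa^\circ,d^\circ,\theta^\circ$ is the compression of the corresponding height. The equalities just obtained therefore hold for $h^\circ$ as well.

Each $\sigma\in\Sigma$ involves a bounded number of heights. Once their order is fixed, $\sigma$ is an integer combination of their consecutive nonzero differences. The inequality $\sigma\le0$ used only the order relations of Eq. 5, so it holds for all values of these differences. The coefficients are therefore nonpositive. By (C), either $\sigma=\sigma^\circ$ or both are at most $-\rho$.

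The rounded lifts of $\sigma$ and $\sigma^\circ$ thus differ by at most $2^{-\rho}+O(\eta)$. Since $U$ and $W$ do not depend on $\rho$, Lemma 2 lets us fix a polynomial $\rho$ such that replacing $\tilde y$ by $\tilde y^\circ$ changes each of them by at most $1/4$.

Add the signals $\langle a-m\rho\rangle$, where $a$ is one of $h_e^\circ$, $\pm\theta_i^\circ$ and $(\beta_i^-)^\circ(u,v)$. Add also the constants needed to compare with them. The identities of Lemma 8 for $h^\circ$ are now premises, because both sides are tame in the signals. Further premises are $\langle\theta_i^\circ\rangle\langle-\theta_i^\circ\rangle=1$ and the product formula for the Pfaffian of a block diagonal matrix.

With our $\zeta$, the matrix $X^\circ$ is block diagonal, and its blocks have the values $1/\langle\theta_i^\circ\rangle$ up to an error of $K\eta$. Up to errors of $K\eta$, we conclude that
$$W(\tilde y^\circ,\zeta)=1,\qquad U(\tilde y^\circ,\zeta)=\frac{\sum_jc_j\operatorname{Pf}A^{(j)}}{\prod_{e\in M_0}x^\circ_e}.\tag{6}$$
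Here $x_e^\circ\ge1/2$ is the rounded value of $\langle h_e^\circ\rangle$, and the matrices $A^{(j)}$ carry these weights.

**The Pfaffian sum dominates one matching.** Consider the partial matchings $J$ of the complete graph that are built by repeatedly matching the least uncovered vertex. Define
$$V(J)=\sum_jc_j\,\operatorname{sgn}(J)\prod_{e\in J}A_e^{(j)}\,\operatorname{Pf}\big(A^{(j)}\setminus J\big)-[J\subseteq M_0]\prod_{e\in M_0}x_e^\circ.$$
Here $A^{(j)}\setminus J$ omits the covered vertices. Each added edge multiplies $\operatorname{sgn}$ by $-1$ for every uncovered vertex between its ends.

Expansion of a Pfaffian along its first row is a polynomial identity for each size. It is therefore a premise, which we apply to the entries scaled by $2^{-m\rho}$. It shows that $V(J)$ equals the sum of $V$ over the one-edge extensions of $J$, up to an error of $K\varepsilon$.

Starting from $J=\emptyset$, repeatedly move to an extension of least value. At the end $J$ is perfect, and $\operatorname{sgn}(J)=(-1)^{\operatorname{cr}(J)}$. If $J$ uses a non-edge, its product vanishes. Otherwise Eq. 4 applies. In both cases $V(J)\ge0$, up to the same error. Going back through the $n/2$ steps gives $V(\emptyset)\ge-K\varepsilon$.

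So the fraction in Eq. 6 is at least $1-K\varepsilon$. None of these constants $K$ depends on $Q$. For $Q$ large enough we obtain $U(\tilde y,\zeta)\ge1/2$ and $W(\tilde y,\zeta)\ge1/2$.

**Conclusion.** Lemma 4 now gives $\bar U,\bar W\succeq1/4$, so both functions are computed. Lemma 8 holds for all $\zeta$, and in particular for the soft bits $\zeta^t$. Hence
$$Z_G(\langle h\rangle)\,\bar W=\Theta\,\bar U$$
holds exactly. Since $\langle h_{uv}\rangle=x_{uv}\langle p_u\rangle\langle p_v\rangle$ for every edge of $G$, we have $Z_G(\langle h\rangle)=Z_G(x)\prod_v\langle p_v\rangle$. Algorithm 1 therefore returns $Z_G(x)$.

### 3.2 Incorporating evidence

We now derive Theorem 2 from Theorem 1. Fixing a variable on the distinguished face turns its edge factors into unary factors on its neighbors, with parameters $\gamma$ or $1/\gamma$ and an explicit multiplier. After the vertex is deleted, these neighbors lie on the distinguished face. So the probability of the evidence is a monomial times a quotient of two partition functions of planar models.

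To compute a partition function, add a vertex $*$ inside the distinguished face, and replace every clause $(X_v=1)$ by $(X_v\ne X_*)$. This doubles the sum. Triangulate the graph with edges of parameter 1. In every triangle, one or three edges have agreeing ends, and each edge set with this property arises from exactly two assignments.

Following Fisher [5], replace every vertex of the dual graph by a triangle. The edge sets above correspond bijectively to the perfect matchings of the resulting planar graph $G$. Give the dual of an edge $e$ the weight $1/\gamma_e$, and give the new triangle edges weight 1. The original partition function is then $Z_G\prod_e\gamma_e$.

### 3.3 Complexity of inference

The parameters are chosen in the following order:

1. The terms of Algorithm 1 and the polynomials $U,W$.
2. The compression bound $\rho$.
3. The list $\mathcal T$.
4. The exponent $Q$ of the lifts, and $\varepsilon=1/Q$.
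5. The precision $k$ and the feasible derivations.
6. The tolerance $\delta$ and the separate exponent used in Lemma 3.

The size or bit length of each item is polynomial in those before it. Lemma 4 is used once for each signal whose bound needs a sign proof, and once more at the end. The total size is therefore $(2^gn)^{O(1)}$, which completes the proof of Theorems 1 and 2.

The polynomial is large, and intermediate gates have exponential degree. We make no claim about bit complexity or practical running time.

### 3.4 Benefits of division

For the triangular grid with $n$ vertices, every circuit of sums and products for $Z_G$ has size $2^{\Omega(\sqrt n)}$ [18], while the Pfaffian gives polynomial size. It was observed in [6] that a superpolynomial gap must therefore occur either when division is allowed or when subtraction is added to it. Theorem 1 shows that it occurs at the first step: division alone recovers polynomial size.

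For inference, the operations used in [19] suffice for planar models at polynomial cost, with no condition on the signs of the interactions. Some restriction on the fields is to be expected, since planar models with fields at all vertices are NP-hard [2].
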